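\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\mathrm{conv}}

\title{\textbf{Boosting for Control: A One-Stage Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Brukhim, Hazan and Lu showed how to boost $N$ weak controllers into one that competes with the convex hull of their policy class. We give a simpler proof of their theorem, for the same algorithm and with the same constants. Earlier proofs carry a Frank--Wolfe recurrence through all $N$ stages of boosting. Ours examines a single extremal stage, where the bound follows from three one-line inequalities.
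\end{abstract}

\section{Introduction}

Boosting builds a good predictor in stages, each of which corrects the mixture produced by the stages before it. Agarwal, Brukhim, Hazan and Lu \cite{ABHL} brought this method to the control of dynamical systems, where an action also affects later costs. Their algorithm, DynaBoost1, combines online gradient boosting \cite{BHKL} with online learning with memory \cite{AHM}. Their main theorem says that with $N$ weak controllers it competes with every convex combination of the reference policies. The price is $O(HT/N)$ additional regret over $T$ rounds, plus the error of truncating the memory to $H$ steps.

In this paper we prove that theorem from the definitions, without invoking any earlier result. Section~\ref{sec:setup} gives the setting and reviews the known proofs. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:cases} applies the argument to two variants.

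\paragraph{A maximum principle for boosting.}
Let $\Delta_i$ be the amount by which the regret of the $i$th mixture exceeds the regret allowed to a weak controller. We want to bound $N\Delta_N$, so we look at the stage where $i\Delta_i$ is largest. The algorithm forms this stage by averaging the previous mixture, with weight $i-1$, and a weak controller, with weight $2$. Evaluate the tangent plane at the previous mixture on this average. The first part contributes $(i-1)\Delta_{i-1}$, which is at most $i\Delta_i$ by our choice of $i$, and the second contributes at most zero. What remains is an inequality in the single unknown $\Delta_i$, and it is the required bound.

\paragraph{One stage vs.\ all stages.}
The proofs we know either guess the bound and verify it by induction, or sum a recurrence against suitable weights. Here there is no recurrence to solve and no accumulated error to estimate, and the regret guarantee of only one weak controller is used. The estimates we make within a stage are the classical ones of Frank and Wolfe \cite{FW}, and the truncation of memory is that of \cite{ABHL}. Our contribution is the choice of stage, which replaces the rest of the analysis.

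\section{Background and Setup}\label{sec:setup}

\subsection{Non-stochastic Control}

We work in the model of \cite{ABHKS,ABHL}. In round $t\in[T]$ the controller sees a state $x_t$ and picks an action $u_t$ from a convex set $\U\subset\mathbb{R}^d$ of diameter $D$ with $0\in\U$. It pays $c_t(x_t,u_t)$, and the state moves to
\[
x_{t+1}=f(x_t,u_t)+w_t .
\]
The cost $c_t$ and the perturbation $w_t$ are adversarial, and are disclosed once $u_t$ has been chosen.

Fix the costs and perturbations of a run. For any action sequence $u\in\U^T$, let $J(u)=\sum_t c_t(x_t,u_t)$ be the total cost along the trajectory that $u$ generates. A policy $\pi$ in the reference class $\Pi$ maps past perturbations to actions, and so determines a sequence $u^\pi\in\U^T$. A policy in $\conv(\Pi)$ plays the corresponding convex combination of these sequences. The regret of $u$ against $\pi$ is $J(u)-J(u^\pi)$.

\paragraph{Proxy losses.}
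Write $u_{[t]}=(u_{t-H+1},\dots,u_t)$ for the window of the last $H$ actions, padded with zeros before time $1$. Let $\hat x_t$ be the state at time $t$ when the system is restarted from $0$ at time $t-H+1$. The proxy losses and their total are
\[
\ell_t(u_{[t]})=c_t(\hat x_t,u_t),\qquad F(u)=\sum_{t=1}^T\ell_t(u_{[t]}).
\]

\begin{definition}
A sequence $u$ has \textbf{$(H,\eps)$-bounded memory} if $|c_t(\hat x_t,u_t)-c_t(x_t,u_t)|\le\eps$ in every round. In that case $|J(u)-F(u)|\le T\eps$.
\end{definition}

\begin{assumption}\label{ass:memory}
The sequences $u^\pi$, $\pi\in\Pi$, have $(H,\eps)$-bounded memory, and convex combinations of sequences preserve this property.
\end{assumption}

Both parts are standing assumptions of \cite{ABHL}; see their introduction and their Assumption 2.2.

\subsection{Online Boosting}\label{sec:prior}

Beygelzimer, Hazan, Kale and Luo \cite{BHKL} analyze online boosting as a Frank--Wolfe method in which the weak learners solve the linear subproblems approximately. Their analysis, like those of \cite{ABHL} and of Hazan and Singh \cite{HS}, leads to a recurrence
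\[
\Delta_i\le\frac{i-1}{i+1}\,\Delta_{i-1}+\frac{2C}{(i+1)^2}\qquad(i=1,\dots,N),
\]
where $C$ measures curvature. Here the weak regret has been subtracted from $\Delta_i$, a normalization that we take from \cite{HS}.

These papers finish by induction, as do the standard accounts of the Frank--Wolfe method \cite{Jaggi,Pokutta}. The shortest alternative we know multiplies the $i$th inequality by $i(i+1)$, adds all $N$ inequalities, and bounds the resulting sum of errors. Freund and Grigas \cite{FG} develop this approach for general step lengths and inexact subproblems.

Arguing at the maximum of a weighted quantity is an old device in analysis, but we have not seen it used in this way for boosting or for the Frank--Wolfe method. Wirth, Pe\~na and Pokutta \cite{WPP} also single out an iterate, by a threshold condition, and then unroll a recurrence from it. Finally, it is observed in \cite{BHKL} that one deterministic learner, given the gradients at its own predictions, already competes with the convex hull. That is a different algorithm, and the observation gives no bound for DynaBoost1.

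\section{Algorithms and Main Results}\label{sec:main}

The algorithms and theorems in this section are due to \cite{ABHL}.

\subsection{\textit{DynaBoost1}: Competing with the Convex Hull}

\begin{algorithm}[ht]
\caption{DynaBoost1 \cite{ABHL}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: weak controllers $\A_1,\dots,\A_N$. Let $\eta_i=2/(i+1)$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$, and obtain an action $v_t^i\in\U$ from each $\A_i$.
\STATE Let $u_t^0=0$, and $u_t^i=(1-\eta_i)u_t^{i-1}+\eta_i v_t^i$ for $i=1,\dots,N$.
\STATE Play $u_t^N$ and observe $\ell_t$.
\STATE Give each $\A_i$ the linear loss $\ell_t^i(y)=\langle\nabla\ell_t(u^{i-1}_{[t]}),y\rangle$ on windows $y\in\U^H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $u^i$ and $v^i$ for the whole sequences $(u^i_t)_{t\le T}$ and $(v^i_t)_{t\le T}$. They all lie in $\U^T$.

\begin{definition}\label{def:weak}
$\A_i$ is a \textbf{weak controller} with regret $R(T)\ge0$ if $v^i$ has $(H,\eps)$-bounded memory and, for every $\pi\in\Pi$,
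\begin{equation}\label{eq:weak}
\sum_{t=1}^T\ell_t^i(v^i_{[t]})\le\sum_{t=1}^T\ell_t^i(u^\pi_{[t]})+\rho,
\qquad\text{where }\rho=R(T)+2T\eps .
\end{equation}
\end{definition}

This inequality is Equation (3) of \cite{ABHL}, the hypothesis of their theorem. The loss $\ell_t$ is convex and $\beta$-smooth if, for all $y,z\in\U^H$,
\begin{equation}\label{eq:smooth}
0\le\ell_t(y)-\ell_t(z)-\langle\nabla\ell_t(z),y-z\rangle\le\frac\beta2\sum_{j=1}^H\|y_j-z_j\|^2 .
\end{equation}

\begin{theorem}[{\cite[Theorem 3.2]{ABHL}}]\label{thm:main}
Suppose that Assumption~\ref{ass:memory} holds, the losses $\ell_t$ are convex and $\beta$-smooth, and $\A_1,\dots,\A_N$ are weak controllers. Then for every $\pi\in\conv(\Pi)$, Algorithm~\ref{alg} satisfies
\[
J(u^N)-J(u^\pi)\le\frac{2\beta D^2HT}{N}+R(T)+4T\eps .
\]
\end{theorem}

We have made explicit two conditions that the original proof uses: the convexity of $\ell_t$, and $0\in\U$. The latter enters there through the diameter bound at the first stage. Appendix~\ref{app:start} shows that the theorem fails without it.

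\subsection{\textit{DynaBoost2}: Strongly Convex Losses}

For completeness we include the companion result. The loss $\ell_t$ is $\alpha$-strongly convex if the lower bound in \eqref{eq:smooth} can be raised to $\frac\alpha2\|y-z\|^2$. DynaBoost2 is Algorithm~\ref{alg} with $\eta_i=\alpha/\beta$ and
\[
\ell_t^i(y)=\langle\nabla\ell_t(u^{i-1}_{[t]}),y-u^{i-1}_{[t]}\rangle+\frac\alpha2\|y-u^{i-1}_{[t]}\|^2 .
\]

\begin{theorem}[{\cite[Theorem 3.3]{ABHL}}]\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, suppose that each $\ell_t$ is $\alpha$-strongly convex with $0<\alpha\le\beta$, that $|\ell_t|\le G$ on $\U^H$, and that \eqref{eq:weak} holds for the quadratic losses above. Then for every $\pi\in\Pi$, DynaBoost2 satisfies
\[
J(u^N)-J(u^\pi)\le 2GT(1-\alpha/\beta)^N+R(T)+4T\eps .
\]
\end{theorem}

Its proof, in Appendix~\ref{app:fast}, is the original one in our notation.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

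\begin{proof}
Fix $\pi\in\conv(\Pi)$. The losses $\ell_t^i$ are linear, so \eqref{eq:weak} holds for this $\pi$ by averaging. Put
\[
C=\beta D^2HT,\qquad \Delta(u)=F(u)-F(u^\pi)-\rho .
\]
\emph{Choose $i\in\{0,\dots,N\}$ to maximize $i\,\Delta(u^i)$.} We claim that the maximum is at most $2C$. This is clear if $i=0$, so let $i\ge1$.

Let $L(u)=\Delta(u^{i-1})+\sum_t\ell_t^i(u_{[t]}-u^{i-1}_{[t]})$ be the affine function tangent to $\Delta$ at $u^{i-1}$. By \eqref{eq:weak} and convexity,
\begin{equation}\label{eq:one}
L(v^i)\le L(u^\pi)+\rho\le\Delta(u^\pi)+\rho=0 .
\end{equation}
The update rule reads $(i+1)u^i=(i-1)u^{i-1}+2v^i$. Hence, by \eqref{eq:one} and the choice of $i$,
\begin{equation}\label{eq:two}
(i+1)L(u^i)=(i-1)\Delta(u^{i-1})+2L(v^i)\le i\,\Delta(u^i).
\end{equation}
From $u^{i-1}$ to $u^i$, each of the $H$ actions in each of the $T$ windows moves by at most $\eta_iD$. Rearranging \eqref{eq:two} and applying smoothness therefore gives
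\begin{equation}\label{eq:three}
\Delta(u^i)\le(i+1)\bigl(\Delta(u^i)-L(u^i)\bigr)\le(i+1)\,\frac{C\eta_i^2}{2}=\frac{2C}{i+1}.
\end{equation}
This proves the claim. In particular $N\Delta(u^N)\le2C$, that is, $F(u^N)-F(u^\pi)\le 2C/N+\rho$.

Since $\eta_1=1$, the sequence $u^N$ is a convex combination of $v^1,\dots,v^N$. By Assumption~\ref{ass:memory}, both $u^N$ and $u^\pi$ have bounded memory, so replacing $F$ by $J$ adds at most $2T\eps$.
\end{proof}

\section{Case Studies}\label{sec:cases}

Neither variant below is needed for Theorem~\ref{thm:main}. They show how little the choice of stage depends on the details of the algorithm.

\subsection{Other Step Lengths}

Take $\eta_i=a/(i+a-1)$ for a real number $a>1$. An inductive proof now needs a new constant in its hypothesis, and a summation proof needs new weights $\prod_{j=2}^i(1-\eta_j)^{-1}$. We still maximize $i\,\Delta(u^i)$. Inequality \eqref{eq:one} is unchanged, \eqref{eq:two} becomes $(i+a-1)L(u^i)\le i\,\Delta(u^i)$, and \eqref{eq:three} becomes
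\[
(a-1)\Delta(u^i)\le(i+a-1)\bigl(\Delta(u^i)-L(u^i)\bigr)\le\frac{a^2C}{2(i+a-1)} .
\]
Since $i/(i+a-1)\le N/(N+a-1)$, we obtain
\[
\Delta(u^N)\le\frac{a^2}{2(a-1)}\cdot\frac{C}{N+a-1}.
\]
The leading constant is smallest at $a=2$, the value in Algorithm~\ref{alg}. In that case the denominator $N$ of Theorem~\ref{thm:main} improves to $N+1$. Additive improvements of this kind, including slightly larger ones, are known for the Frank--Wolfe method \cite{FG}.

\subsection{Randomized Weak Controllers}

Suppose that the costs and perturbations are fixed in advance, and that \eqref{eq:weak} holds only in expectation for each $\pi$. Choose $i$ to maximize $i\,\mathbb{E}[\Delta(u^i)]$. This index is deterministic, so \eqref{eq:one}--\eqref{eq:three} hold with every term replaced by its expectation. The bound of Theorem~\ref{thm:main} then holds for the expected regret.

\section{Conclusions}

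The regret bound for DynaBoost1 can be read off from one stage, the one that maximizes the stage number times the excess regret. Convexity, smoothness and the weak guarantee are each used once, at that stage. The dynamics enter only through the final truncation, so the argument also covers convex-hull online gradient boosting ($H=1$) and the Frank--Wolfe method with an additively inexact linear oracle ($H=T=1$).

\begin{thebibliography}{99}

\bibitem{ABHL} N.~Agarwal, N.~Brukhim, E.~Hazan and Z.~Lu. Boosting for control of dynamical systems. arXiv:1906.08720, 2019.

\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem{AHM} O.~Anava, E.~Hazan and S.~Mannor. Online learning for adversaries with memory: price of past mistakes. In \emph{NIPS}, 2015.

\bibitem{BHKL} A.~Beygelzimer, E.~Hazan, S.~Kale and H.~Luo. Online gradient boosting. In \emph{NIPS}, 2015. arXiv:1506.04820.

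\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{FG} R.~M.~Freund and P.~Grigas. New analysis and results for the Frank--Wolfe method. \emph{Mathematical Programming}, 155:199--230, 2016. arXiv:1307.0873.

\bibitem{HS} E.~Hazan and K.~Singh. Boosting for online convex optimization. In \emph{ICML}, 2021. arXiv:2102.09305.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{Pokutta} S.~Pokutta. The Frank--Wolfe algorithm: a short introduction. arXiv:2311.05313, 2023.

\bibitem{WPP} E.~Wirth, J.~Pe\~na and S.~Pokutta. Accelerated affine-invariant convergence rates of the Frank--Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}

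\begin{proof}
Fix $\pi\in\Pi$, define $\Delta$ as in Section~\ref{sec:proof}, and let $\eta=\alpha/\beta$. For $i\in[N]$ put $Q(u)=\Delta(u^{i-1})+\sum_t\ell_t^i(u_{[t]})$. Strong convexity gives $Q\le\Delta$, so $Q(v^i)\le Q(u^\pi)+\rho\le0$ by \eqref{eq:weak}. Since $\beta\eta^2=\alpha\eta$, smoothness gives
\[
\Delta(u^i)\le\Delta(u^{i-1})+\eta\sum_t\ell_t^i(v^i_{[t]})
=(1-\eta)\Delta(u^{i-1})+\eta\,Q(v^i)\le(1-\eta)\Delta(u^{i-1}).
\]
Thus $\Delta(u^N)\le(1-\eta)^N\Delta(u^0)\le2GT(1-\eta)^N$, which is the asserted bound for $F$ with $2T\eps$ in place of $4T\eps$.

Passing from $F$ to $J$ adds at most $2T\eps$, provided $u^N$ has bounded memory. Here $u^N$ is a convex combination of $v^1,\dots,v^N$ \emph{and} $u^0$. So Theorem~\ref{thm:fast}, unlike Theorem~\ref{thm:main}, must be read with the further hypothesis that the zero sequence $u^0$ has bounded memory. This hypothesis is tacit in \cite{ABHL}, and holds for instance when $\Pi$ contains the zero policy. With it, Assumption~\ref{ass:memory} completes the proof.
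\end{proof}

\subsection{The Starting Point}\label{app:start}

The proof in Section~\ref{sec:proof} works for any starting sequence $u^0\in\U^T$, but a start outside $\U$ can make the theorem false. Let $M=2N+3$ and $\U=[M,M+1]$, let $\Pi$ consist of the constant policies, and let $c_t(x,u)=\frac12(u-1)^2$. Then $H=D=\beta=1$ and $\eps=0$. Let each $\A_i$ be projected online gradient descent, started at $M$, with step $1/\sqrt t$.

With $u^0=0$, the controller $\A_1$ always sees slope $-1$, and plays $M+1$ from round $2$ on. The others always see positive slopes and stay at $M$. Hence \eqref{eq:weak} holds with $R(T)=1$. The weight of $v^1$ in $u^N$ is $p=2/(N(N+1))$, so from round $2$ on the booster plays $M+p$ and pays at least $(M-1)p=4/N$ more than the constant policy $M$. Its regret is at least $4(T-1)/N$, which exceeds $2T/N+R(T)$ for any sublinear $R$ once $T$ is large.

\end{document}
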